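\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\title[Spurious codewords in one-layer feedforward networks]{A two-thirds law for the worst-case number of spurious codewords in one-layer feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\C}{\mathcal C}
\newcommand{\Pat}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\stackrel{\mbox{\tiny def}}{=}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{abstract}
Circuitry beyond a single feedforward layer is thought to restrict the repertoire of patterns that a neural population can produce. Giusti and Itskov showed that maximal patterns cannot reveal such a restriction, because one layer can realize any collection of them. We show that the size of the repertoire can. For every $\eps>0$ and all large $n$ there are polynomially many patterns on $n$ neurons such that any one-layer feedforward network producing them, with inputs ranging over all nonnegative rates, has at least $\exp(n^{2/3-\eps})$ codewords. This holds for any number of inputs and any real weights, even if each pattern is reproduced with $n^{1/3}$ errors. The exponent $2/3$ is optimal. Any $m\ge2$ patterns can be produced with $\exp(O(n^{2/3}\log^{1/3}m))$ codewords, and for $\exp(\log^5n)\le m\le 2^n$ this exponent is attained in the worst case, up to a power of $\log n$. In contrast, $O(\log m)$ interneurons that respect Dale's law reduce the repertoire to at most $mn+1$ words.

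The lower bound counts the orthants met by a convex set. Its proof combines matrix scaling, Gaussian concentration and hypercontractivity.
\end{abstract}

\maketitle

\section{Introduction}

Cortical populations appear to use only a small part of the activity patterns available to them \cite{Luczak}, and this restriction is commonly attributed to their internal connections. To test that explanation, one needs to know how well a population \emph{without} internal connections can restrict its responses.

Giusti and Itskov \cite{GI} took up this question for one-layer feedforward networks. They found codes that no such network can produce, but observed that a single wrong spike can hide the obstruction. They then kept only the maximal patterns of a code, and proved a ``no-go'' theorem: every collection of maximal patterns arises in some one-layer network. That theorem leaves open how many \emph{other} patterns the network produces along the way. Producing prescribed patterns with as few spurious ones as possible is the network encoding problem, studied for recurrent networks by Curto, Degeratu and Itskov \cite{CDI}.

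We determine the worst-case answer for one-layer networks, to first order in the exponent. Our main result is a ``go'' theorem. There are polynomially many patterns on $n$ neurons that force any one-layer network with unconstrained nonnegative inputs to produce $\exp(n^{2/3-\eps})$ others. Neither a larger input layer nor finely tuned weights can prevent this. The conclusion survives $n^{1/3}$ errors in each pattern, and the spurious patterns differ from one another in far more than $n^{1/3}$ neurons.

We also show that the worst case is no worse than this. A simple choice of weights, with random thresholds, produces any $m\ge2$ patterns with only $\exp(O(n^{2/3}\log^{1/3}m))$ codewords. Finally, we show that logarithmically many interneurons are both necessary and sufficient to reduce the repertoire of our examples to polynomial size, in networks without feedback from the output neurons.

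\section{Background}

A \emph{pattern}, or \emph{word}, on $n$ neurons is a subset of $[n]\od\{1,\dots,n\}$, and a \emph{combinatorial code} is a set of patterns. The distance between two patterns is the size of their symmetric difference. Logarithms are natural unless a base is shown.

We use the model of \cite{GI}. A \emph{one-layer feedforward network} has firing rates
\begin{equation}\label{eq:model}
x_i=\phi_i\Big(\sum_{a=1}^M U_{ia}y_a-\theta_i\Big),\qquad i\in[n].
\end{equation}
Here the weights $U_{ia}$ are real, the thresholds $\theta_i$ are positive, and the nonnegative function $\phi_i$ is positive exactly on positive arguments. The input $y$ ranges over $\R^M_{\ge0}$. We place no bound on $M$.

For $v\in\R^n$ and $K\subseteq\R^n$ put
\[
\pos(v)\od\{i\mid v_i>0\},\qquad \C(K)\od\{\pos(v)\mid v\in K\}.
\]
The fibers of $\pos$ partition $\R^n$ into $2^n$ half-open \emph{orthants}, and $\C(K)$ lists the orthants met by $K$. The code of the network \eqref{eq:model} is $\C(U,\theta)\od\C(K)$ for the convex set $K=U\R^M_{\ge0}-\theta$.

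A code \emph{reproduces} a set of patterns $\Pat$ \emph{with $r$ errors} if every member of $\Pat$ is within distance $r$ of a codeword. For $r=0$ this means that the code contains $\Pat$. We study
\[
F(n,m,r)\od\max_{\substack{\Pat\subseteq2^{[n]}\\ |\Pat|\le m}}\ \min\big\{|\C(U,\theta)|\ \big|\ \C(U,\theta)\text{ reproduces }\Pat\text{ with }r\text{ errors}\big\}.
\]

A good deal is known about whether a \emph{given} code can be realized. Lawrence \cite{Lawrence} introduced lopsided (or ample) sets to describe the orthants met by convex sets. Itskov, Kunin and Rosen \cite{IKR} proved a shellability property of generic feedforward codes. Kunin, Lienkaemper and Rosen \cite{KLR} showed that the larger class of convex codes is hard to recognize. A lower bound for $F$ must instead apply to \emph{every} realizable code that contains $\Pat$. Obstructions to convexity, such as those of \cite{GI}, cannot provide it, since any code becomes convex when the word $[n]$ is added \cite{Curto}.

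The closest earlier results that we know come from learning theory. Chase, Chornomaz, Hanneke, Moran and Yehudayoff \cite{CCHMY} bound the VC dimension of every ample code containing $\Pat$ from below by about half the dual VC dimension of $\Pat$. The latter is at most $\log_2n$. Sign-rank bounds such as Forster's \cite{Forster} force a network to have many inputs, but not exponentially many codewords. For example, $n$ random patterns need $n^{\Omega(1)}$ inputs, yet can be produced with $\exp(O(\log^2n))$ codewords (Section~\ref{s:upper}). We are not aware of a previous lower bound that exceeds quasi-polynomial size for polynomially many patterns.

\section{Results}

Our central result is that some small sets of patterns cannot be produced in one layer without an exponentially large repertoire.

\begin{thm}[Go Theorem]\label{T:go}
For every $0<\eps<1/3$ there is a constant $c$ such that, for all sufficiently large $n$, there is a set $\Pat\subseteq2^{[n]}$ of at most $n^c$ patterns with the following property. If the code of a network \eqref{eq:model} reproduces $\Pat$ with $\lfloor n^{1/3}\rfloor$ errors, then it contains at least $\exp(n^{2/3-\eps})$ words at pairwise distance at least $n^{2/3-\eps}$. The same holds with $\C(K)$ in place of the network's code, for every convex set $K\subseteq\R^n$.
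\end{thm}

In geometric terms, there are polynomially many orthants such that a convex set meeting all of them meets $\exp(n^{2/3-\eps})$ orthants. The theorem follows from the more general Theorem~\ref{T:general}, stated in Section~\ref{s:general}. It gives an obstruction that withstands both added codewords and noise in every codeword.

\begin{cor}\label{C:noise}
Let $\eps$ and $\Pat$ be as in Theorem~\ref{T:go}, with $n$ sufficiently large. If a code contains $\Pat$ and has fewer than $\exp(n^{2/3-\eps})$ words, then its Hausdorff distance from every one-layer feedforward code exceeds $n^{1/3}$.
\end{cor}

One might expect worse patterns to force a number of codewords close to $2^n$. They do not, unless there are very many of them.

\begin{thm}\label{T:upper}
Let $\Pat\subseteq2^{[n]}$ consist of $m\ge1$ patterns.
\begin{enumerate}
\item[(i)] There is a network \eqref{eq:model} with $m$ inputs such that $\Pat\subseteq\C(U,\theta)$ and
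\[
\log|\C(U,\theta)|\le19\,n^{2/3}\log^{1/3}(m+1).
\]
\item[(ii)] For $1\le r\le n$ there is a network \eqref{eq:model} with $m$ inputs whose code reproduces $\Pat$ with $r$ errors and satisfies
\[
\log|\C(U,\theta)|\le12\,\frac nr\,\log(4mn)\log(n+1).
\]
All errors are missing spikes, and every codeword is contained in a member of $\Pat$.
\end{enumerate}
\end{thm}

The first bound has the right dependence on $m$ as well as on $n$. For quasi-polynomially many patterns, the two bounds together give the right dependence on $r$.

\begin{thm}\label{T:sharp}
There is an absolute constant $C$ such that, for all sufficiently large $n$ and $\exp(\log^5n)\le m\le2^n$,
\[
\frac{n^{2/3}\log^{1/3}m}{\log^Cn}\le\log F(n,m,0)\le20\,n^{2/3}\log^{1/3}m.
\]
Moreover, for $0\le r<n$,
\[
\frac1{\log^Cn}\le\frac{\log F(n,m,r)}{\min\{n^{2/3},\,n/(r+1)\}}\le C\log m\log n.
\]
\end{thm}

Thus, for quasi-polynomial $m$ in this range, tolerating errors begins to help at about $n^{1/3}$ errors per pattern.

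We now ask how much additional circuitry removes the spurious patterns. A \emph{network with $h$ interneurons} is given by
\begin{equation}\label{eq:inter}
\nu=[A\nu+By-\theta']_+,\qquad x=[Uy+U'\nu-\theta]_+,
\end{equation}
where $\nu\in\R^h$ and $[\,\cdot\,]_+$ is the coordinatewise positive part. The interneurons may be recurrently connected to each other, but receive no feedback from $x$. The code consists of the sets $\pos(x)$ over all $y\ge0$ and all solutions of \eqref{eq:inter}. The network respects \emph{Dale's law} if the outgoing weights of each input neuron and each interneuron are all nonnegative or all nonpositive.

\begin{prop}\label{P:inter}
\begin{enumerate}
\item[(i)] Any $m$ patterns on $n$ neurons are contained in a code with at most $mn+1$ words, produced by a network with $\lceil\log_2m\rceil+1$ interneurons that respects Dale's law.
\item[(ii)] The sets $\Pat$ of Theorem~\ref{T:go} can be chosen so that its conclusion also holds for every network \eqref{eq:inter} with at most $\log_2n$ interneurons.
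\end{enumerate}
\end{prop}

\section{Conclusions}

A single feedforward layer can realize any set of maximal patterns, but it cannot always keep its repertoire small. For suitable polynomial-size sets of patterns, $\Theta(\log n)$ interneurons make the difference between polynomially many codewords and $\exp(n^{2/3-\eps})$ of them. In this sense the combinatorics of response patterns can reveal circuitry beyond one layer, even in the presence of noise.

Three limitations should be kept in mind. The lower bounds are worst-case statements, and independent random patterns are much easier. As in \cite{GI}, we count all possible responses to a convex set of inputs, regardless of how often they occur. Finally, the network in Proposition~\ref{P:inter}(i) is acyclic, so our results do not distinguish recurrence from depth.

\section{Proofs of the main results}

A code \emph{shatters} $I\subseteq[n]$ if every subset of $I$ is the intersection of $I$ with a codeword. We write $\sgn(a)=1$ for $a>0$ and $\sgn(a)=-1$ for $a\le0$. The standard facts (F1)--(F6) are stated in the Appendix.

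\subsection{A general lower bound}\label{s:general}

\begin{thm}\label{T:general}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $p$ be an even integer with $2\le p\le\log n$, let $t\in[n]$, and put $\Lambda=n^{1/p}\log n$. There is a probability space $\Xi$ with at most $n^{Cp^3t}$ points, and there are patterns $\sigma_\xi\subseteq[n]$ for $\xi\in\Xi$, with this property. Let $r\ge0$ be an integer such that
\[
\kappa\od\Lambda^{-C}\min\Big\{n^{2/3}t^{1/3},\ \frac n{r+1}\Big\}\ge1.
\]
Let $K\subseteq\R^n$ be convex, and suppose that $\sigma_\xi$ is within distance $r$ of a word of $\C(K)$ with probability at least $1/n$. Then $\C(K)$ contains at least $e^\kappa$ words at pairwise distance at least $\kappa$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{T:go}]
Fix an even $p>2C/\eps$, take $t=1$ and $r=\lfloor n^{1/3}\rfloor$, and let $\Pat=\{\sigma_\xi\mid\xi\in\Xi\}$. Then $\kappa\ge n^{2/3-\eps}$ for large $n$.
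\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:noise}]
A feedforward code within Hausdorff distance $n^{1/3}$ of the given code reproduces $\Pat$ with $\lfloor n^{1/3}\rfloor$ errors. It therefore has $\exp(n^{2/3-\eps})$ words at pairwise distance greater than $2n^{1/3}$. Their nearest words in the given code are distinct, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{T:general}}

The exponent $2/3$ has a simple source. Mixing independent-looking patterns can move the inputs of $k$ neurons independently by about $k^{-1/2}$. Shifting all inputs together brings about $nk^{-1/2}$ neurons that close to threshold. We need $nk^{-1/2}\ge k$, which allows $k=n^{2/3}$.

The difficulty is that the patterns prescribe only signs. The magnitudes may span arbitrarily many scales, and Theorem~\ref{T:upper}(ii) shows that a network can exploit this. Our patterns are designed so that doing so creates a large shattered set.

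Throughout, $a\gtrsim b$ means $a\ge b/\Lambda^{C'}$ for an absolute constant $C'$. The constant $C$ is chosen last, larger than all of these.

\medskip
\noindent\textbf{The patterns.} Put
\[
\gamma=\sqrt{(\log n)/p}\ge1,\qquad d=\lceil5(128p)^2\log n\rceil,\qquad\beta=n^{-8/p}/6.
\]
By (F1) there are unit vectors $q_1,\dots,q_n\in\R^d$ with $|\langle q_i,q_j\rangle|\le1/(128p)$ for $i\ne j$. Let $Z$ be a maximal $\gamma$-separated subset of the ball of radius $2\sqrt d$ about the origin. Comparing volumes gives $|Z|\le(1+4\sqrt d/\gamma)^d\le n^{O(p^3)}$. Let $\pi$ be the distribution of the point of $Z$ nearest to a standard Gaussian vector $g\in\R^d$. The \emph{state} of neuron $i$ at $z\in Z$ is
\[
\st_i(z)=\begin{cases}+1&\text{if }\langle z,q_i\rangle>2\gamma,\\-1&\text{if }\langle z,q_i\rangle<-2\gamma,\\ \ast&\text{otherwise.}\end{cases}
\]
By (F2) there is a uniform probability space $\Omega$ with $|\Omega|\le(2n)^{p^2t}$, carrying uniform signs $\chi_1,\dots,\chi_n$ that are $p^2t$-wise independent. Let $\Xi=Z\times\Omega$ with the product measure, and define
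\[
\sigma_{(z,\omega)}=\{i\mid\st_i(z)=+1\}\cup\{i\mid\st_i(z)=\ast\text{ and }\chi_i(\omega)=1\}.
\]
Then $|\Xi|\le n^{O(p^3t)}$. The only property of $Z$ that we need is the following.

\begin{lem}\label{L:select}
Let $J\subseteq[n]$, let $b\in\{+1,-1,\ast\}$, and let $A_j\subseteq Z$ satisfy $\pi(A_j)\ge n^{-6}$ for $j\in J$. There are $T\subseteq J$ with $|T|\ge\beta|J|$ and points $z_j\in A_j$, $j\in T$, such that for each $j\in T$ we have $\st_i(z_j)=b$ for all but at most $128p$ neurons $i\in T$.
\end{lem}

\begin{proof}
Call $i$ \emph{firm} if $b\langle g,q_i\rangle>3\gamma$ when $b=\pm1$, and if $|\langle g,q_i\rangle|\le\gamma$ when $b=\ast$. In each case this has probability at least $e^{-8\gamma^2}/\sqrt{2\pi}\ge2\beta$.

By (F3), $|g|\le2\sqrt d$ except with probability at most $n^{-7}$, and then $g$ is within $\gamma$ of $Z$. So the $\gamma$-neighborhood of $A_j$ has Gaussian measure at least $n^{-6}/2$. Put $\rho=8\sqrt{\log n}\ge\gamma+7\sqrt{\log n}$. By (F3) again,
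\[
\Pr[\dist(g,A_j)>\rho]\le2n^6n^{-49/4}\le\beta.
\]
Let $T$ consist of the firm $j\in J$ with $\dist(g,A_j)\le\rho$. Its expected size is at least $\beta|J|$. Fix $g$ for which $|T|\ge\beta|J|$, and choose $z_j\in A_j$ with $|z_j-g|\le\rho$ for $j\in T$.

Let $I=\{i\in T\mid\st_i(z_j)\ne b\}$. Each $i\in I$ is firm, so $|\langle z_j-g,q_i\rangle|\ge\gamma$. For suitable signs,
\[
\gamma^2|I|^2\le\Big\langle z_j-g,\sum_{i\in I}\pm q_i\Big\rangle^2\le\rho^2\Big(|I|+\frac{|I|^2}{128p}\Big).
\]
Since $\rho^2=64p\gamma^2$, this gives $|I|\le128p$.
\end{proof}

\noindent\textbf{Two counting lemmas.} Say that a nonempty set $L\subseteq\R^n$ is \emph{$R$-rich} if there is a nonempty $W\subseteq[n]$ such that, for uniform $\lambda\in\{\pm1\}^W$,
\begin{equation}\label{eq:rich}
\E_\lambda\max_{v\in L}\sum_{i\in W}\lambda_i\sgn(v_i)\ge\sqrt{R|W|}.
\end{equation}
If $\C(L)$ shatters a nonempty set $I$, then $L$ is $|I|$-rich.

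\begin{lem}\label{L:rich}
If $L$ is $R$-rich with $R>0$, then $\C(L)$ contains at least $e^{R/8}$ words at pairwise distance at least $R/4$.
\end{lem}

\begin{proof}
Let $w$ be the left side of \eqref{eq:rich}. Since $w\le|W|$, we have $w\ge R$. Take a maximal family of words of $\C(L)$ at pairwise distance at least $w/4$, and let $N$ be its size. Every word of $\C(L)$ is within $w/4$ of the family, so (F4) gives $w\le w/2+\sqrt{2|W|\log N}$. Hence $\log N\ge w^2/(8|W|)\ge R/8$.
\end{proof}

\begin{lem}\label{L:cover}
Let $k,s$ be positive integers and let $T$ be a finite set with $|T|\ge4ks$. For $j\in T$ let $B_j,D_j\subseteq T$ with $|D_j|\le s$. Then one of the following holds.
\begin{enumerate}
\item[(a)] There is $S\subseteq T$ such that $\bigcup_{j\in S}B_j\setminus\bigcup_{j\in S}D_j$ has at least $|T|/4$ elements.
\item[(b)] There is $I\subseteq T$ with $|I|\ge k/6$ such that $i\notin B_j\cup D_j$ for all distinct $i,j\in I$.
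\end{enumerate}
\end{lem}

\begin{proof}
Build $S$ greedily, adding $j$ as long as some $B_j$ covers at least $|T|/k$ new elements. Then $|S|\le k$. If at least half of $T$ is covered, (a) holds. Otherwise, join distinct uncovered elements $i,j$ whenever $i\in B_j\cup D_j$ or $j\in B_i\cup D_i$. This graph has more than $|T|/2$ vertices, and its average degree is at most $2(|T|/k+s)\le3|T|/k-1$. Tur\'an's theorem gives an independent set of size at least $k/6$.
\end{proof}

We now fix $K$ and $r$ as in Theorem~\ref{T:general}. Let $G\subseteq\Xi$ be the event that $\sigma_\xi$ is within distance $r$ of $\C(K)$. For $\xi\in G$ choose $u(\xi)\in K$ with $\pos(u(\xi))$ within distance $r$ of $\sigma_\xi$. For $\xi\notin G$ put $u(\xi)=0$. Let $L$ be the cone of nonnegative combinations of the vectors $u(\xi)$. Convexity gives $\C(L)\subseteq\C(K)\cup\{\emptyset\}$. We will show that
\begin{equation}\label{eq:goal}
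L\text{ is $R$-rich for some }R\gtrsim\min\{n^{2/3}t^{1/3},\,n/(r+1)\}.
\end{equation}
For large $C$ this gives $R\ge16\kappa$. The theorem then follows from Lemma~\ref{L:rich}, since $e^{2\kappa}-1\ge e^\kappa$.

Multiplying a vector $u(\xi)$ or a coordinate of $\R^n$ by a positive number does not change $\C(L)$, and we do so freely. Put
\[
s=r+128p,\qquad k=\lfloor\beta^3n/(256s)\rfloor.
\]
Since $\kappa\ge1$ and $C$ is large, we have $k\ge12$ and $k/6-1\gtrsim n/(r+1)$. We may therefore assume that
\begin{equation}\label{eq:noshatter}
\C(L)\text{ shatters no set of size at least }k/6-1.
\end{equation}

\medskip
\noindent\textbf{Step 1: balancing the magnitudes.} This step is in the spirit of the scaling arguments of Sinkhorn \cite{Sinkhorn} and Forster \cite{Forster}.

Let $J_0=\{i\mid\Pr[u_i\ne0]<n^{-3}\}$. We claim that $|J_0|\le n/2$. The set $G'$ of $\xi\in G$ for which $u(\xi)$ vanishes on $J_0$ has probability at least $n^{-1}-n^{-2}$. Apply Lemma~\ref{L:select} to $J_0$ and $b=+1$, with every $A_j$ equal to the projection of $G'$ to $Z$. If $|J_0|>n/2$, we obtain $\xi\in G'$ with $|\sigma_\xi\cap J_0|\ge\beta n/2-128p>r$. None of these neurons lies in $\pos(u(\xi))$, a contradiction.

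Let $S_\xi=\{i\mid u_i(\xi)\ne0\}$. For $\alpha\in\R^n$ define
\[
\Phi(\alpha)=\E\Big[\max_{i\in S_\xi}\big(\alpha_i+\log|u_i(\xi)|\big)-\frac1{|S_\xi|}\sum_{i\in S_\xi}\alpha_i\Big],
\]
where the bracket is zero if $S_\xi=\emptyset$. This function is convex and piecewise linear with finitely many pieces. It is bounded below, because a maximum is at least an average. Hence it has a minimizer $\alpha$. The right derivative in $\alpha_i$ is nonnegative there, so for $i\notin J_0$,
\[
\Pr[i\text{ attains the maximum}]\ge\Pr[i\in S_\xi]/n\ge n^{-4}.
\]
Multiply coordinate $i$ by $e^{\alpha_i}$, and then normalize each nonzero $u(\xi)$ so that $\max_i|u_i(\xi)|=1$. Now $\Pr[|u_i|=1]\ge n^{-4}$ for $i\notin J_0$. So there are a sign $\tau$ and a set $J_1$ with $|J_1|\ge n/4$ such that $\Pr[u_j=\tau]\ge2n^{-5}$ for $j\in J_1$. For these $j$, the sets
\begin{equation}\label{eq:A}
A_j=\{z\in Z\mid{\textstyle\Pr_\omega}[u_j(z,\omega)=\tau]\ge n^{-5}\}
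\end{equation}
satisfy $\pi(A_j)\ge n^{-5}$.

\medskip
\noindent\textbf{Step 2: all three states occur at comparable scales.} We perform three rounds. Each applies Lemma~\ref{L:select} to the sets \eqref{eq:A}, and then applies Lemma~\ref{L:cover} to the resulting set $T$. Each round keeps at least a fraction $\beta/4$ of the neurons. Thus in every round $|T|\ge\beta^3n/64\ge4ks$, as Lemma~\ref{L:cover} requires.

\emph{First round.} Apply Lemma~\ref{L:select} to $J_1$ with $b=-\tau$. For $j\in T$ choose $\omega_j$ with $u_j(z_j,\omega_j)=\tau$, and let $f^j=u(z_j,\omega_j)$. Put
\[
B_j=\{i\in T\mid|f^j_i|\ge1/n\},\qquad D_j=\{i\in T\mid\sgn(f^j_i)\ne-\tau\}.
\]
Since $f^j\ne0$, we have $(z_j,\omega_j)\in G$, and so $|D_j|\le128p+r=s$.

Suppose that alternative (b) holds, and let $\emptyset\ne I'\subseteq I$. The vector $\sum_{j\in I'}f^j$ has sign $\tau$ on $I'$, where the entry $f^i_i=\tau$ outweighs all the others. It has sign $-\tau$ on $I\setminus I'$, where every summand has that sign. So $I$ with one element removed is shattered, contrary to \eqref{eq:noshatter}. Hence (a) holds. The vector $v^{-\tau}=\sum_{j\in S}f^j\in L$ then satisfies
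\[
1/n\le-\tau v^{-\tau}_i\le n\qquad(i\in J_2),
\]
where $J_2\subseteq J_1$ is the set given by (a), of size at least $\beta n/16$.

This yields a criterion for the next two rounds:
\begin{equation}\label{eq:criterion}
\parbox{0.82\textwidth}{A set $I\subseteq J_2$ is shattered if there are $f^j\in L$, $j\in I$, with $f^j_j=\tau$ and $|f^j_i|\le n^{-4}$ for all distinct $i,j\in I$.}
\end{equation}
Indeed, for $I'\subseteq I$ consider $v^{-\tau}/(2n)+\sum_{j\in I'}f^j$. On $I$, the first term has sign $-\tau$ and magnitude between $1/(2n^2)$ and $1/2$. The entries $f^j_i$ with $j\ne i$ contribute at most $n^{-3}$ in total. So the sum has sign $\tau$ on $I'$ and sign $-\tau$ on $I\setminus I'$.

\emph{Second round.} Apply Lemma~\ref{L:select} to $J_2$ with $b=\tau$, and define $f^j$ from the new points $z_j$ as before. Put
\[
B_j=\{i\in T\mid|f^j_i|\ge n^{-4}\},\qquad D_j=\{i\in T\mid\sgn(f^j_i)\ne\tau\}.
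\]
Alternative (b) is excluded by \eqref{eq:criterion} and \eqref{eq:noshatter}. Alternative (a) gives $J_3\subseteq J_2$ with $|J_3|\ge\beta^2n/64$, and a vector $v^\tau=\sum_{j\in S}f^j\in L$ with $n^{-4}\le\tau v^\tau_i\le n$ for $i\in J_3$.

\emph{Third round.} Apply Lemma~\ref{L:select} to $J_3$ with $b=\ast$. Put
\[
B_j=\{i\in T\mid\E_\omega|u_i(z_j,\omega)|\ge n^{-9}\},\qquad D_j=\{i\in T\mid\st_i(z_j)\ne\ast\}.
\]
The vector $f^j=\E_\omega[u(z_j,\omega)\mid u_j(z_j,\omega)=\tau]$ lies in $L$ and has $f^j_j=\tau$. By \eqref{eq:A}, $|f^j_i|\le n^5n^{-9}$ for $i\in T\setminus B_j$. So (b) is again excluded. Alternative (a) gives a set $S$ and a set $J_4\subseteq J_3$ with $|J_4|\ge\beta^3n/256$. Every $i\in J_4$ has state $\ast$ at all $z_j$ with $j\in S$, and lies in $B_j$ for some $j\in S$.

From now on we regard $u$ and $\chi$ as functions on $X=S\times\Omega$, with the uniform measure, by setting $u(j,\omega)=u(z_j,\omega)$. For $i\in J_4$ we have $n^{-10}\le\E_X|u_i|\le1$. Divide coordinate $i$ by $\E_X|u_i|$. The entries of $v^+$ and $-v^-$ on $J_4$ now lie in $[n^{-4},n^{11}]$. Group the neurons by the dyadic ranges of these two entries, keep the largest of the $O(\log^2n)$ groups, and rescale the vectors $v^\pm$. We obtain a set $J$ with $|J|\gtrsim n$ such that, for $i\in J$,
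\begin{equation}\label{eq:normal}
\E_X|u_i|=1,\qquad|u_i|\le n^{10},\qquad1\le v^+_i\le2,\qquad-2\le v^-_i\le-1.
\end{equation}
All neurons of $J$ have state $\ast$ throughout $X$. Therefore
\begin{equation}\label{eq:errors}
\text{at each point of $X$, at most $r$ neurons $i\in J$ have }u_i\chi_i<0.
\end{equation}

\medskip
\noindent\textbf{Step 3: moving many neurons across threshold.} For $i\in J$, the $i$th coordinate of $\E_Xu+10v^-+\eta v^+$ vanishes at a single value $\eta=\eta_i$, which we call the \emph{crossing time} of $i$. By \eqref{eq:normal}, $\eta_i\in[9/2,21]$. We now reweight the patterns at random and measure how the response correlates with the reweighting. A similar device is used for fingerprinting codes \cite{Tardos}.

\begin{lem}\label{L:tilt}
Let $H\ge1$ and $0<\delta\le1/H$. Let $W\subseteq J$ be a nonempty set whose crossing times lie in an interval of length $\delta$, and let $\psi_j\colon X\to[-1,1]$ for $j\in W$. For $\lambda\in\{\pm1\}^W$ put
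\[
V(\lambda)=\E_X\Big[u\prod_{j\in W}(1+\delta\lambda_j\psi_j)\Big].
\]
Suppose that $\E_X[u_i\psi_i]\ge1/8$ and $\Var_\lambda V_i\le H\delta^2$ for all $i\in W$. Then $L$ is $|W|/(144H)^2$-rich.
\end{lem}

\begin{proof}
Put $a=4H\delta\le4$ and $\ell=2a+\delta\le9H\delta$. Let $\bar\eta=\min_{i\in W}\eta_i+\delta/2$. Choose $\eta$ uniformly from the interval of length $\ell$ centered at $\bar\eta$, independently of $\lambda$. Then $\eta>0$, and the weights defining $V(\lambda)$ are nonnegative. Hence
\[
v=V(\lambda)+10v^-+\eta v^+\in L.
\]
Fix $i\in W$ and put $Y=(V_i(\lambda)-\E_Xu_i)/v^+_i$, so that $v_i=v^+_i(\eta-\eta_i+Y)$. Expanding the product gives $\E Y=0$. The hypotheses and $v_i^+\ge1$ then give
\[
\E[\lambda_iY]=\frac{\delta\,\E_X[u_i\psi_i]}{v^+_i}\ge\frac\delta{8v^+_i},\qquad\E Y^2\le\frac{H\delta^2}{v^+_i}.
\]
For fixed $\lambda$, the average $\E_\eta\sgn(v_i)$ is $\frac2\ell(Y+\bar\eta-\eta_i)$ truncated to $[-1,1]$. Since $|\bar\eta-\eta_i|\le\delta/2$, truncation changes this number by at most $\frac2\ell[|Y|-a]_+\le\frac2\ell\cdot\frac{Y^2}{4a}$. Therefore
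\[
\E[\lambda_i\sgn(v_i)]\ge\frac2{\ell v^+_i}\Big(\frac\delta8-\frac\delta{16}\Big)\ge\frac1{144H}.
\]
Summing over $i\in W$ shows that the left side of \eqref{eq:rich} is at least $|W|/(144H)$.
\end{proof}

For $\delta\le1$, at most $18/\delta$ intervals of length $\delta$ cover all crossing times. We distinguish two cases, according to how much weight the errors carry.

\emph{Case 1: at least half of the neurons $i\in J$ have $\E_X[u_i\chi_i]\ge1/2$.} Put
\[
H=3pn^{20/p},\qquad\delta=(t/n)^{1/3}/H.
\]
Choose a set $W$ of exactly $\lceil\delta|J|/36\rceil$ such neurons with crossing times in an interval of length $\delta$. Since $\kappa\ge1$ and $C$ is large, $\delta n\ge2$, and so $|W|\le\delta n$. Take $\psi_j=\chi_j$. With $\chi^I=\prod_{j\in I}\chi_j$, we have for $i\in W$
\[
\Var_\lambda V_i=\sum_{\ell\ge1}\delta^{2\ell}c_\ell,\qquad c_\ell=\sum_{I\subseteq W,\ |I|=\ell}\big(\E_X[u_i\chi^I]\big)^2.
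\]

First let $\ell\le pt$, and put $Q=\sum_{|I|=\ell}\E_X[u_i\chi^I]\,\chi^I$. Each monomial of $Q^p$ involves at most $p^2t$ signs, so $\E_XQ^p$ is the same as for independent signs. As $p$ is even, (F5) gives $\|Q\|_p\le p^{\ell/2}\sqrt{c_\ell}$. By \eqref{eq:normal}, $\|u_i\|_{p/(p-1)}\le n^{10/p}$. H\"older's inequality, applied to $c_\ell=\E_X[u_iQ]$, yields $c_\ell\le n^{20/p}p^\ell$. Since $p\delta^2\le1/2$, these terms contribute at most $2pn^{20/p}\delta^2$.

Now let $\ell>pt$. We have $c_\ell\le\binom{|W|}\ell$ and $\delta^2|W|\le\delta^3n=t/H^3$. Hence
\[
\delta^{2\ell}c_\ell\le(e\delta^2|W|/\ell)^\ell\le H^{-2\ell}.
\]
These terms contribute at most $H^{-2p}\le H^{-2}n^{-20}\le\delta^2$.

Thus $\Var_\lambda V_i\le H\delta^2$. By Lemma~\ref{L:tilt}, $L$ is $R$-rich with $R\ge\delta|J|/(36(144H)^2)\gtrsim n^{2/3}t^{1/3}$.

\emph{Case 2: at least half of the neurons $i\in J$ have $\E_X[u_i\chi_i]<1/2$.} Let $E_i\subseteq X$ be the set where $u_i\chi_i<0$. These neurons satisfy $\E_X[|u_i|\one_{E_i}]>1/4$, and in particular $r\ge1$. Choose a set $W_1$ of at least $|J|/36$ of them with crossing times in an interval of length $1$. Form $W_2$ by keeping each element of $W_1$ independently with probability $1/(16r)$. Put
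\[
E'_i=E_i\setminus\bigcup_{j\in W_2\setminus\{i\}}E_j,\qquad W=\{i\in W_2\mid\E_X[|u_i|\one_{E'_i}]\ge1/8\}.
\]
Condition on $i\in W_2$. By \eqref{eq:errors}, each point of $E_i$ is removed with probability at most $1/16$. So the removed $|u_i|$-mass has expectation at most $1/16$, and by Markov's inequality $i\in W$ with probability at least $1/2$. Fix a choice with $|W|\ge|W_1|/(32r)$.

The functions $\psi_i=\sgn(u_i)\one_{E'_i}$, $i\in W$, have disjoint supports. With $\delta=H=1$ we therefore have
\[
\Var_\lambda V_i=\sum_{j\in W}(\E_X[u_i\psi_j])^2\le(\E_X|u_i|)^2=1.
\]
By Lemma~\ref{L:tilt}, $L$ is $R$-rich with $R=|W|/144^2\gtrsim n/r$.

In both cases \eqref{eq:goal} holds. This proves Theorem~\ref{T:general}.\qed

\subsection{Networks with few codewords}\label{s:upper}

Given patterns $\sigma_1,\dots,\sigma_m$ and thresholds $\theta\in(0,1)^n$, define a network by
\begin{equation}\label{eq:weights}
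U_{ia}=\begin{cases}1-\theta_i&\text{if }i\in\sigma_a,\\-\theta_i&\text{if }i\notin\sigma_a.\end{cases}
\end{equation}
Let $Q=\conv\{0,\one_{\sigma_1},\dots,\one_{\sigma_m}\}$, and let $Q_I$ be its projection to the coordinates in $I$. For $y\ge0$ and $Y=\sum_ay_a$ we have
\[
Uy-\theta=(Y+1)(\mu-\theta),\qquad\mu=\frac1{Y+1}\sum_ay_a\one_{\sigma_a}\in Q.
\]
In particular, a strong enough input to neuron $a$ alone produces $\sigma_a$. Moreover,
\begin{equation}\label{eq:shatter}
\text{if $\C(U,\theta)$ shatters $I\ne\emptyset$, then }\theta_I\in Q_I.
\end{equation}
Otherwise some $c\in\R^I$ satisfies $\langle c,\mu_I-\theta_I\rangle>0$ for all $\mu\in Q$. No codeword can then meet $I$ in exactly $\{i\mid c_i<0\}$.

\begin{proof}[Proof of Theorem~\ref{T:upper}]
(i) Choose $\theta$ uniformly from $(0,1)^n$. By (F6) and \eqref{eq:shatter},
\[
\E|\C(U,\theta)|\le1+\sum_{I\ne\emptyset}\vol(Q_I).
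\]
Put $\ell=\log(m+1)$ and $k=|I|$. We claim that $\vol(Q_I)\le(16\sqrt{\ell/k})^k$. This is a case of a classical estimate \cite{CP}, and we include the short proof by Maurey's empirical method.

The claim is trivial for $k<\ell$, so assume $k\ge\ell$ and put $q=\lceil k/\ell\rceil\le2k/\ell$. Any point of $Q_I$ is the mean of a random vertex. The average of $q$ independent copies has expected squared distance at most $k/(4q)\le\ell/4$ from that point. So $Q_I$ is covered by at most $(m+1)^q\le e^{2k}$ balls of radius $\sqrt\ell/2$. Each has volume at most $(\pi e\ell/(2k))^{k/2}$, which proves the claim.

With $D=(16e)^{2/3}n^{2/3}\ell^{1/3}$ and $\binom nk\le(en/k)^k$, we obtain
\[
\E|\C(U,\theta)|\le1+\sum_{k\ge1}\Big(\frac Dk\Big)^{3k/2}\le\Big(\sum_{k\ge0}\frac{D^k}{k!}\Big)^{3/2}=e^{3D/2}.
\]
Finally, $\frac32(16e)^{2/3}<19$.

(ii) Use \eqref{eq:weights} with $\theta_i=1-3^{-i}$, for patterns $\sigma'_a\subseteq\sigma_a$ to be chosen below. A point $\mu\in Q$ has the form $\mu_i=\Pr[i\in\Sigma]$ for a random set $\Sigma$ with values among $\emptyset,\sigma'_1,\dots,\sigma'_m$. For $i\in\pos(\mu-\theta)$ we have $\Pr[i\notin\Sigma]<3^{-i}$. By the union bound, every codeword is contained in some $\sigma'_a$.

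Suppose that no $h$ of the patterns $\sigma'_a$ have $h$ neurons in common. We claim that every shattered set $I$ has fewer than $2h$ elements. By \eqref{eq:shatter}, there is a $\Sigma$ with $\Pr[i\notin\Sigma]=3^{-i}$ for all $i\in I$. Since $3^{-i}>\sum_{j>i}3^{-j}$, for each $i\in I$ some value $\Sigma_i$ of $\Sigma$ omits $i$ and contains all larger elements of $I$. These values are distinct. If $|I|\ge2h$, the first $h$ of them contain the last $h$ elements of $I$, a contradiction. By (F6),
\begin{equation}\label{eq:biclique}
|\C(U,\theta)|\le(n+1)^{2h}.
\end{equation}

Put $\ell=\log(4mn)$. If $r<12\ell$, take $\sigma'_a=\sigma_a$; the stated bound follows from $|\C(U,\theta)|\le2^n$. Otherwise delete each neuron from each pattern independently with probability $r/(2n)$. By the Chernoff bound, the probability that some pattern loses more than $r$ neurons is at most $me^{-r/6}\le1/4$. For $h=\lceil4n\ell/r\rceil$, the probability that some $h$ patterns retain $h$ common neurons is at most $(mn)^he^{-rh^2/(2n)}\le1/4$. Choose deletions that avoid both events and apply \eqref{eq:biclique}, noting that $2h\le10n\ell/r$.
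\end{proof}

With high probability, $n$ uniformly random patterns satisfy the hypothesis of \eqref{eq:biclique} with $h=\lceil3\log_2n\rceil$ and no deletions. They can thus be produced exactly with $\exp(O(\log^2n))$ codewords. This is why the patterns of Theorem~\ref{T:general} need the geometric factor $Z$.

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
The upper bounds follow from Theorem~\ref{T:upper}. For the lower bounds, let $C$ be the constant of Theorem~\ref{T:general}, and let $p$ be the largest even integer not exceeding $\log n$. Then $\Lambda\le e^2\log n$. Take $t=\lfloor\log m/(C\log^4n)\rfloor$. For large $n$ we have $t\in[n]$ and $|\Xi|\le m$, so $\log F(n,m,r)\ge\kappa$ whenever $\kappa\ge1$.

For $r<n$ we also have $F(n,m,r)\ge2$: a feedforward code that reproduces the pattern $[n]$ contains both $\emptyset$ and a nonempty word. So $\log F(n,m,r)\ge\kappa/2$ in every case. Both lower bounds follow, with a larger constant.
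\end{proof}

\subsection{Networks with interneurons}

\begin{proof}[Proof of Proposition~\ref{P:inter}]
(i) Let $h=\lceil\log_2m\rceil$. Label the patterns, and one input neuron for each, by distinct strings $a\in\{0,1\}^h$. Put
\[
Y=\sum_ay_a,\qquad Y_b=\sum_{a:\,a_b=1}y_a\quad(b\in[h]),\qquad P_i=\sum_{a:\,i\in\sigma_a}y_a.
\]
Use one inhibitory interneuron $\nu_0=Y$ and $h$ excitatory interneurons $\nu_b=[2Y_b-\nu_0]_+$. Let $\theta_i=i/(n+1)$, and give output neuron $i$ the net input
\[
v_i=P_i+(n+1)\sum_{b=1}^h\Big(\sum_{a:\,a_b=0}y_a+\nu_b\Big)-\big((n+1)h+\theta_i\big)\nu_0-\theta_i.
\]
These weights respect Dale's law. With $D=\sum_b\min\{Y_b,Y-Y_b\}$, the net input is
\[
v_i=P_i-(n+1)D-\theta_i(Y+1).
\]
Driving input $a$ alone at rate $n+1$ produces $\sigma_a$.

Suppose that some output neuron is active. Then $(n+1)D<Y$. Let $a^*$ be the string obtained by a weighted majority vote in each bit. Every other string is in the minority in some bit, so $\sum_{a\ne a^*}y_a\le D<Y$. In particular, $a^*$ is one of the labels.

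For $i\notin\sigma_{a^*}$ we have $P_i\le D$, so $i$ is silent. For $i<j$ in $\sigma_{a^*}$ we have $v_i-v_j\ge-D+(Y+1)/(n+1)>0$. Every nonempty codeword is therefore an initial segment of a prescribed pattern, and there are at most $mn$ of these.

(ii) Fix the set of active interneurons. The solutions $(y,\nu)$ of \eqref{eq:inter} with that active set are described by linear equations and inequalities, so the corresponding vectors $Uy+U'\nu-\theta$ form a convex set. The network's code is thus a union of at most $2^h\le n$ codes $\C(K)$ with $K$ convex. If it reproduces $\Pat=\{\sigma_\xi\}$ with $r$ errors, then one of these codes comes within distance $r$ of $\sigma_\xi$ with probability at least $1/n$. Apply Theorem~\ref{T:general} with the parameters used in the proof of Theorem~\ref{T:go}.
\end{proof}

\appendix
\section{Standard tools}

\begin{enumerate}
\item[(F1)] If $d\ge5a^{-2}\log n$, there are $n$ unit vectors in $\R^d$ with pairwise inner products at most $a$ in absolute value. Independent uniform vectors from $\{\pm d^{-1/2}\}^d$ have this property with positive probability, by Hoeffding's inequality.

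\item[(F2)] There are $n$ uniform signs, $k$-wise independent, on a uniform probability space with at most $(2n)^k$ points. Take a random polynomial of degree less than $k$ over the field with $2^{\lceil\log_2n\rceil}$ elements, evaluate it at $n$ distinct points, and apply a nontrivial additive character.

\item[(F3)] For a standard Gaussian vector $g\in\R^d$, a nonempty Borel set $B$ and $a>0$,
\[
\Pr[g\in B]\cdot\Pr[\dist(g,B)\ge a]\le e^{-a^2/4};
\]
see \cite{Maurey}. Also, $\Pr[|g|>2\sqrt d]\le e^{-d/2}$.

\item[(F4)] For $N$ vectors $x\in\{\pm1\}^W$ and uniform $\lambda\in\{\pm1\}^W$, we have $\E\max_x\langle\lambda,x\rangle\le\sqrt{2|W|\log N}$. This follows from $\E e^{a\langle\lambda,x\rangle}\le e^{a^2|W|/2}$ and Jensen's inequality.

\item[(F5)] (Bonami's inequality; see \cite[Chapter 9]{ODonnell}.) A polynomial $Q$ of degree at most $\ell$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^{\ell/2}\|Q\|_2$ for $p\ge2$.

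\item[(F6)] (Pajor's inequality \cite{Pajor}.) The number of words in a code is at most the number of sets that it shatters, including the empty set.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CP} B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, \emph{Invent. Math.} 94 (1988).

\bibitem{CCHMY} Z. Chase, B. Chornomaz, S. Hanneke, S. Moran and A. Yehudayoff, Dual VC dimension obstructs sample compression by embeddings, arXiv:2405.17120.

\bibitem{CDI} C. Curto, A. Degeratu and V. Itskov, Encoding binary neural codes in networks of threshold-linear neurons, \emph{Neural Comput.} 25 (2013); arXiv:1212.0031.

\bibitem{Curto} C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu and N. Youngs, What makes a neural code convex?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017).

\bibitem{Forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).

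\bibitem{GI} C. Giusti and V. Itskov, A no-go theorem for one-layer feedforward networks, \emph{Neural Comput.} 26 (2014); arXiv:1310.3796.

\bibitem{IKR} V. Itskov, A. Kunin and Z. Rosen, Hyperplane neural codes and the polar complex, arXiv:1801.02304.

\bibitem{KLR} A. Kunin, C. Lienkaemper and Z. Rosen, Oriented matroids and combinatorial neural codes, arXiv:2002.03542.

\bibitem{Lawrence} J. Lawrence, Lopsided sets and orthant-intersection by convex sets, \emph{Pacific J. Math.} 104 (1983).

\bibitem{Luczak} A. Luczak, P. Barth\'o and K. D. Harris, Spontaneous events outline the realm of possible sensory responses in neocortical populations, \emph{Neuron} 62 (2009).

\bibitem{Maurey} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991).

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Pajor} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}, Hermann, 1985.

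\bibitem{Sinkhorn} R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, \emph{Ann. Math. Statist.} 35 (1964).

\bibitem{Tardos} G. Tardos, Optimal probabilistic fingerprint codes, \emph{J. ACM} 55 (2008).

\end{thebibliography}
\end{document}
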